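# Random missingness is as hard as arbitrary missingness for imputation with worst-case transposable covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a transposable, or matrix-variate normal, model, a complete $n\times n$ data matrix can be analyzed in cubic time. When entries are missing, no general method of comparable cost is known unless the covariances are well conditioned. One might hope that the difficulty is confined to contrived patterns, contrived data or excessive accuracy. We prove that it is not.

Take the covariances to be known but arbitrary, and let running times depend polynomially on the number of bits and the logarithm of the condition number. For every fixed missing probability and every $c\ge3$, two tasks are then solvable with time exponent $c$ together or not at all. The first is to compute a conditional mean to high precision for every pattern and all data. The second is to guess the sign of a specified, almost perfectly predictable entry slightly better than chance, when the data come from the model and are deleted completely at random. An exponent below four for either task would give a subquadratic algorithm for any coordinate of the solution of a general sparse linear system. We give related results for imputing the whole matrix and for average excess risk. The proofs construct covariances under which random deletion simulates any prescribed sparse Gaussian linear model.

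## 1. Introduction

Consider a table of ratings with customers in its rows and films in its columns. Similar customers give similar ratings and similar films receive them, so a prediction for an empty cell should use both kinds of dependence. Allen and Tibshirani (2010) model such *transposable* data with one covariance matrix for the rows and another for the columns, and impute by conditional expectation. The same model underlies multi-task Gaussian processes and kriging on incomplete grids [Bonilla, Chai and Williams (2008); Lin et al. (2025)].

The attraction of the model is partly computational, since a complete matrix requires only the two small covariances to be factored. Missing entries destroy this structure. Allen and Tibshirani recover some of it by alternating between conditional expectations of rows and of columns. Later methods use conjugate gradients [Lin et al. (2025)] or coordinate sweeps [Lu, Andrews and Browne (2026)]. The number of iterations these methods need depends on the conditioning of the covariances, which is poor when dependence is strong. We ask whether any algorithm can impute at roughly the complete-data cost, whatever the covariances.

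Some structured linear systems are known to be as hard as general ones [Kyng and Zhang (2017)], and coarse approximate solutions can be as hard to find as accurate ones [Bafna and Vyas (2021)]. Results of this kind leave the statistician three ways out. The missing pattern may be random, the data may follow the model, and a good prediction may be all that is wanted. Worst-case to average-case reductions within polynomial time are known for algebraic problems [Ball et al. (2017)], but we know of none for random missingness.

In this paper we show that, when the covariances are arbitrary, the three relaxations together do not lower the time exponent for predicting a specified entry, among exponents of at least three. This equivalence is unconditional. If a coordinate of the solution of a sparse linear system cannot be computed in subquadratic time, the exponent is at least four. The main idea is to build secret sharing schemes into the row and column covariances. Independent deletions then reveal a prescribed set of latent variables and conceal all others. The covariances we construct are artificial and polynomially ill conditioned, and our results do not concern well-conditioned models.

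Section 2 reviews the cost of conditional expectations. We construct the covariances in Section 3 and draw the consequences for imputation in Section 4. Section 5 discusses their scope, and the Supplementary Material that follows it contains all proofs.

## 2. Conditional expectations and their cost

Let $X=CGD^T$, where $G$ has independent standard normal entries. Then $\operatorname{vec}(X)\sim N(0,\Omega)$ with $\Omega=\Delta\otimes\Sigma$, $\Sigma=CC^T$ and $\Delta=DD^T$. Known means can be subtracted and a rectangular matrix can be padded, so we take $X$ to be centered and $n\times n$. If $o$ is the set of observed positions, the Bayes imputation is
$$
\mathrm E(\operatorname{vec}(X)\mid X_o)=\Omega_{\cdot,o}\,\Omega_{oo}^{-1}X_o. \tag{1}
$$

An input has *precision* $L\ge2$ if three conditions hold: its size is at most $2^L$; its entries are multiples of $2^{-L}$ bounded by $2^L$; and each matrix required to be invertible has an inverse of norm at most $2^L$. Thus $L=O(\log n)$ allows any polynomial condition number. A task is *solvable with exponent $c$* if, for every $\varepsilon>0$, a randomized algorithm performs it in $n^{c+\varepsilon}L^{O(1)}$ bit operations. This includes any work done on the covariances. Numerical answers must be correct with probability at least $2/3$, and random data are supplied rounded to $L^{O(1)}$ bits.

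Let $\omega<2.38$ be the exponent of matrix multiplication. Inverting $\Omega_{oo}$ computes (1) with exponent $2\omega$. In the multivariate case $\Sigma=I$, the rows separate and exponent $\omega+1$ suffices. Conjugate gradients need only cubic time per step, but the usual bound on the number of steps grows as the square root of the condition number of $\Omega$.

Our benchmark is the general sparse system. Given an invertible $H$ with at most $N$ nonzero entries and vectors $u,b$, all of precision $L$, we ask for $u^TH^{-1}b$, or for the whole vector $H^{-1}b$, to within $2^{-L}$. Both can be found in $N^2L^{O(1)}$ bit operations [Kelner (2026)], which matches the classical operation count of conjugate gradients. We know of no algorithm with exponent below two in $N$ for either problem, or for testing whether $H$ is singular.

## 3. Transposable models with a prescribed conditional distribution

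We now show that an incomplete transposable matrix can contain an arbitrary sparse Gaussian linear model. We first say what this means. We then pass from a sparse matrix to a short sequence of Kronecker products, from there to a fixed pattern of observed blocks, and finally to random deletion.

### 3.1. Simulating one experiment by another

Let $g$ be standard normal in a Euclidean space $E'$, and let $E$ be a coordinate subspace. Let $F$ and $F'$ be linear maps on $E$ and $E'$, regarded as two ways of observing $g$. We say that $F'$ *simulates $F$ within $\eta$* if:

(i) every $v$ in the row space of $F$ is within $\eta\|v\|$ of the row space of $F'$;

(ii) every $v\in\ker F$ has an extension $v+w\in\ker F'$ with $w\perp E$ and $\|w\|\le\eta\|v\|$.

The first condition says that $F'$ reveals what $F$ reveals, and the second that it hides what $F$ hides. Two successive simulations within $\eta\le1$ give one within $3\eta$.

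Write $\Pi$ and $\Pi'$ for the orthogonal projections on the two row spaces. Then $\mathrm E(\langle a,g\rangle\mid F'g)=\langle\Pi'a,g\rangle$ and
$$
\operatorname{Var}(\langle a,g\rangle\mid F'g)=\|a-\Pi'a\|^2\ \ge\ \frac{\langle a,v\rangle^2}{\|v\|^2}\qquad\text{for all }0\ne v\in\ker F'. \tag{2}
$$
Conditions (i) and (ii) give $\|\Pi'a-\Pi a\|\le2\eta\|a\|$ for $a\in E$. The two experiments therefore have nearly the same conditional means and covariances on $E$.

### 3.2. Kronecker programs

Call a square matrix $S$ *admissible of size $N$* if its order is at most $N$ and it is given as
$$
S=S_0+S_1(B\otimes A)S_2,
$$
where each $S_i$ has at most $N$ nonzero entries and $A,B$ have order at most $\sqrt N$. Sparse matrices are admissible. So is $\Omega_{oo}$, with size $n^2$, for every pattern $o$.

A *program of side $m$* is a sequence of $m\times m$ matrices $U_1,\dots,U_s$. Here $U_1$ is the input, $U_s$ is the output, and each $U_v$ with $v\ge2$ is a sum of terms $AU_uB^T$ with $u<v$. The *length* of the program is its total number of terms, and its *depth* is its longest chain of dependence.

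**Proposition 1.** *Fix an integer $d\ge1$, and let $q\ge2$ be a power of two. Every admissible $S$ of size at most $q^{2d}$ has a program of side $O(q^{d+2})$, length $O(q^6)$ and depth $O(1)$. The program reads a vector $x$ from fixed positions, writes $Sx$ in those positions and writes zero elsewhere. Its coefficients are $0$, $1$ or entries of the matrices defining $S$.*

*Proof.* See Section S.1. ∎

For large $d$, the side is close to the square root of the size, and the length is a small power of it. The proof combines permutation networks [Waksman (1968)] with the squared-distance device of Behrend (1946) and Strassen (1987), which extracts many separate products from one matrix product.

### 3.3. Eight observed blocks

The number of terms in a program grows with $N$. We next replace them by a bounded number of observed blocks. Commutation relations force many copies of an unknown matrix to agree, as in the classical reductions of Gelfand and Ponomarev (1969).

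**Proposition 2.** *Let $\mathcal S$ be the map computed by the program of Proposition 1. Suppose $S$ has precision $L$, $q^{2d}\le2^{O(L)}$ and $\eta\ge2^{-O(L)}$. There are matrices $C_0,D_0$ of full row rank, with $O(q^{d+14})$ rows and columns and with rows labeled $0,\dots,8$, such that $V=C_0G_0D_0^T$ has the following properties for standard normal $G_0$.*

(a) *The rows of $C_0,D_0$ labeled $0$ are coordinate vectors, so block $(0,0)$ of $V$ is a block $Z$ of $G_0$.*

(b) *The blocks $(1,1),\dots,(8,8)$ of $V$ simulate $Z+\mathcal S(\Xi)$ within $\eta$, where $\Xi$ is a block of $G_0$ disjoint from $Z$.*

(c) *$C_0$ and $D_0$ have precision $O(L)$, and their pseudoinverses have norm $2^{O(L)}$.*

*Proof.* See Section S.2. ∎

### 3.4. Random deletion

It remains to make random deletion reveal $V_{xy}$ exactly when row $x$ and column $y$ have the same nonzero label. We replace each row and each column by a group of *shares*, so that each entry of $V$ becomes a block. Sharing by sums and repetitions is due to Benaloh and Leichter (1990), and using erasures to conceal a secret goes back to Ozarow and Wyner (1984). The new difficulty is that a Kronecker model does not let us choose a scheme for each block. We must choose one for each row and one for each column, and their tensor products must behave correctly under the same deletion mechanism.

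Suppose all missing probabilities lie in $[\pi_0,1-\pi_0]$, with $\pi_0>0$ fixed. Choose an integer $\kappa$ with $2^{-\kappa}\le\pi_0$ and $(1-\pi_0)^\kappa\le1/2$. Put $M=2\kappa$, and let $R=2^{h^2}$ for an integer $h\ge2$. For integers $\alpha,\beta\ge0$, set
$$
a=R^{M^\alpha},\qquad k=hM^\beta.
$$
Let $\mathcal B(\alpha,\beta)$ be the space of arrays $y(r,t,l)$, with $r\le R$, $t\le a$ and $l\le k$, that do not depend on $l$ and whose sum over $t$ does not depend on $r$. This sum is the *secret* of $y$. In words, the secret is split into $a$ summands in $R$ separate ways, and each summand is recorded $k$ times.

For labels $1\le i,j\le8$, define row and column schemes by
$$
\begin{aligned}
\mathcal P_i&=\mathcal B(2i-1,\,0)\oplus\mathcal B(35-2i,\,2),\\
\mathcal Q_j&=\mathcal B(2j+1,\,2j)\oplus\mathcal B(37-2j,\,34-2j).
\end{aligned} \tag{3}
$$
The secret of a direct sum is the sum of the secrets of its two halves. Label $0$ is left unencoded, so $\mathcal P_0=\mathcal Q_0=\mathbb R$. A matrix lies in $\mathcal P_i\otimes\mathcal Q_j$ exactly when its columns lie in $\mathcal P_i$ and its rows in $\mathcal Q_j$. Its secret is found by taking the secret of each column and then the secret of the resulting row.

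**Proposition 3.** *Let $(i,j)\ne(0,0)$, and delete the entries of a block independently, with probabilities in $[\pi_0,1-\pi_0]$. Except with probability $R^{O(1)}e^{-R/2}$, the following holds.*

(a) *If $i=j$, there is a set of observed positions over which every matrix in $\mathcal P_i\otimes\mathcal Q_j$ sums to its secret.*

(b) *If $i\ne j$, some matrix in $\mathcal P_i\otimes\mathcal Q_j$ with entries in $\{0,\pm1\}$ has secret $1$ and vanishes at every observed position.*

*Proof.* See Section S.3. ∎

Giving the free coordinates of these schemes a large variance yields our main construction.

**Theorem 1.** *Fix $\pi_0\in(0,1/2]$ and $\varepsilon>0$, and let $S$ be admissible of size $N$ and precision $L$. In time $n^3L^{O(1)}$ one can construct correlation matrices $\Sigma=CC^T$ and $\Delta=DD^T$ of precision $O(L)$ and order*
$$
n\le N^{1/2+\varepsilon}L^{O(1)},
$$
*such that $X=CGD^T$ has the following properties.*

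(a) *There are disjoint vectors $z,\xi$ of entries of $G$, each as long as the order of $S$, and the entries of $z$ also appear at designated positions of $X$.*

(b) *Delete the entries of $X$ independently of each other and of $X$, with any probabilities in $[\pi_0,1-\pi_0]$. With probability at least $1-2^{-L}$, the observed entries outside $z$ simulate $z+S\xi$ within $2^{-L}$.*

*Proof.* See Section S.4. ∎

The covariances are chosen before the pattern is drawn, and one pair serves for all the permitted missing probabilities. When $L=O(\log N)$, their condition numbers are polynomial in $N$.

## 4. Imputation under random missingness

Fix a rational $\pi\in(0,1)$. In the *random design*, an algorithm receives correlation matrices $\Sigma,\Delta$ of precision $L$. It also receives one matrix $X$ drawn from the model, with each entry deleted independently with probability $\pi$. Its guarantee must hold for every such $\Sigma,\Delta$, but only on average over the data and the pattern. In the *arbitrary design*, the covariances, the pattern and the observed values are any inputs of precision $L$.

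### 4.1. Predicting one entry

Fix $\rho\in(0,10^{-3}]$ and $\gamma\in(0,1/4]$. A *weak predictor* works in the random design with $X_{11}$ withheld, and guesses the sign of $X_{11}$. It must be right with probability at least $1/2+\gamma$ whenever the Bayes risk $\mathrm E\operatorname{Var}(X_{11}\mid X_o)$ is at most $\rho$. Nothing is required of its guess otherwise.

**Theorem 2.** *For every $c\ge3$ and all such $\pi,\rho,\gamma$, the following are equivalent.*

(a) *Weak prediction in the random design is solvable with exponent $c$.*

(b) *Computing the conditional mean of a specified entry to within $2^{-L}$ in the arbitrary design is solvable with exponent $c$.*

*Either implies that, for every $\varepsilon>0$, the quantity $u^TH^{-1}b$ of Section 2 can be computed to within $2^{-L}$ in time $N^{c/2+\varepsilon}L^{O(1)}$.*

*Proof.* See Section S.5. ∎

Suppose, for example, that a cubic-time method gets the sign right 51% of the time whenever the Bayes rule explains 99.9% of the variance. Then any coordinate of the solution of any sparse system can be found with exponent $3/2$. If that problem requires exponent two, weak prediction requires exponent four. Transposable imputation is then strictly more expensive than multivariate imputation, whose exponent is below $3.38$. The lower bound would be sharp if $\omega=2$.

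### 4.2. Imputing the whole matrix

The *excess risk* of an imputation $\hat X$ is its total mean squared error minus that of the Bayes rule, namely
$$
\mathcal E=\mathrm E\sum_{(i,j)\notin o}\bigl(\hat X_{ij}-\mathrm E(X_{ij}\mid X_o)\bigr)^2.
$$

**Theorem 3.** *For every $c\ge3$, attaining $\mathcal E\le2^{-L}$ in the random design is solvable with exponent $c$ if and only if computing all of (1) to within $2^{-L}$ in the arbitrary design is. Either implies that, for every $\varepsilon>0$, the sparse system $Hx=b$ can be solved to within $2^{-L}$ in time $N^{c/2+\varepsilon}L^{O(1)}$.*

*Proof.* See Section S.6. ∎

A statistician may be content with much less, such as an excess risk per entry that tends to zero at some polynomial rate. Even this has consequences for sparse matrices.

**Theorem 4.** *Let $c\ge3$ and $0<\delta\le2$. Suppose that attaining $\mathcal E/n^2=O(n^{-\delta})$ in the random design is solvable with exponent $c$. Then for every $\varepsilon>0$ there are a constant $C_1$ and an algorithm running in time $N^{c/2+\varepsilon}L^{O(1)}$ with the following property. Given a square matrix $H$ of precision $L$, with at most $N$ rows and $N$ nonzero entries, it distinguishes*
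$$
\|H^{-1}\|\le2^L\qquad\text{from}\qquad\dim\ker H\ge N^{1-\delta/2+\varepsilon}L^{C_1}.
$$
*If $\delta=2$, the second alternative may be replaced by $\dim\ker H\ge1$.*

*Proof.* See Section S.7. ∎

## 5. Discussion

We have shown that, over all covariances, random missingness offers no computational advantage over arbitrary missingness at exponents of three or more. For a specified entry, this remains true when the goal is only to beat a coin toss. Unless sparse linear algebra becomes subquadratic, a subquartic guarantee of this kind must rest on an assumption about $\Sigma$ and $\Delta$. Independent deletion and a correctly specified model are not enough.

The results have limits. They are reductions, so the quartic lower bound is conditional. The constants are very large, and the construction says nothing about the covariances fitted to a particular data set. Theorem 2 concerns one specified entry. Theorem 4 concerns average error, but for $\delta<2$ it leads to a rank problem with a gap. We know no subquadratic algorithm for that problem, but we have not shown it to be as hard as testing singularity.

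It would be useful to know which assumptions short of good conditioning restore cubic time. Stationary covariances and sparse inverse covariances are natural candidates, since our construction uses about $n^2$ free covariance parameters and these classes have far fewer.

## Supplementary Material: proofs

Implied constants may depend on $d,\varepsilon,\pi_0,\pi,\rho$ and $\gamma$. In each proof, $K$ is a power of two of size $2^{O(L)}$. It is chosen after the bounds with which it is compared, and those bounds do not depend on it. We may always increase $L$ by a constant factor.

### S.1. Proof of Proposition 1

Index rows and columns by $\{0,\dots,2q-1\}^d\times\mathbb Z_{dq^2}$, that is, by $d$ digits and a counter. Identify $\mathbb R^{q^{2d}}$ with the positions $((x,0),(y,0))$ for $x,y\in\{0,\dots,q-1\}^d$, and pad all matrices with zeros. Projection on these positions takes one term, and so does $B\otimes A$. Programs can be added and composed, so it suffices to treat a matrix with at most $q^{2d}$ nonzero entries.

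*Diagonal matrices.* Consider a rule that moves or deletes each position, reading and changing only the $t$th row digit, the $t$th column digit and the row counter. It is a sum of $O(q^4)$ terms, one for each value of this triple. To multiply position $(x,y)$ by a weight $w(x,y)$, proceed as follows.

1. Replace the column digits $y$ by $p=x+y$.
2. Add $\|p\|^2-2\langle x,p\rangle$ to the row counter.
3. Multiply on the left by the matrix that sends row $(x,j)$ to $\sum_{y'}w(x,y')\,(y',\,j+\|x+y'\|^2)$, where $y'$ runs over $\{0,\dots,q-1\}^d$.
4. Add $-2\langle y',p\rangle$ to the row counter, and delete the rows whose counter is nonzero.
5. Replace the digits $(y',p)$ by $(p-y',y')$.

Step 3 is one term, and the other steps are done one digit at a time. The counter tested in Step 4 equals $\|x+y'-p\|^2=\|y'-y\|^2<dq^2$. Hence only $y'=y$ survives, and the result is $w(x,y)$ times the original position. The length is $O(q^4)$.

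*Permutations.* Every permutation of $\{0,1\}^e$ is a product of $2e-1$ permutations that alter only bit $1,2,\dots,e,\dots,2,1$, in that order. The factors can be found in $O(e2^e)$ operations [Waksman (1968)]. Grouping bits into digits, every permutation of our positions is a product of $4d-1$ permutations that each alter one digit. Each of these is a sum over $j\in\mathbb Z_q$ of a diagonal $0/1$ matrix followed by the cyclic shift of that digit by $j$. The length is $O(q^5)$.

*Sparse matrices.* Listing the nonzero entries writes the matrix as $T_1^TWT_2$, where $W$ is diagonal and each $T_i$ is a $0/1$ matrix with at most one $1$ per row. For a column of $T_i$ containing $f\ge1$ ones, build a tree with $\lceil f/q^j\rceil$ nodes at height $j=0,\dots,2d$ and at most $q$ children per node. Together the trees have at most $q^{2d}$ nodes at each height.

Thus $T_i$ is a product of $2d$ matrices that copy parents to children. Separating children by their rank among siblings writes each factor as a sum of $q$ partial permutations. Each partial permutation is a permutation times a diagonal matrix. The total length is $O(q^6)$, and the depth is $O(1)$ throughout. ∎

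### S.2. Proof of Proposition 2

*Exact equations.* Let the program have side $m$ and consist of $s$ matrices. For an arbitrary $sm\times sm$ matrix $\mathcal U$ with diagonal blocks $U_1,\dots,U_s$, let $\mathcal L(\mathcal U)$ be block diagonal with the $s+1$ blocks
$$
-U_1,\qquad(\text{sum of the terms defining }U_v)-U_v\quad(2\le v\le s),\qquad U_s.
$$
Then $\mathcal L(\mathcal U)=\sum_{k=1}^tA_k\mathcal UB_k^T$ with $t=O(q^6)$.

Let $Y$ be a $4\times4$ block matrix whose diagonal blocks $Z,\Xi,W,W'$ have orders $m,m,tsm,tsm$. Put $\Lambda=\operatorname{diag}(1,\dots,t)\otimes I_{sm}$. Let $J$ have blocks $I_{sm}$ just above the diagonal and zeros elsewhere. Define
$$
\begin{aligned}
O_1&=W-W',\qquad O_2=\Lambda W-W'\Lambda,\qquad O_3=JW-W'J,\\
O_4&=\operatorname{diag}(\Xi,0,\dots,0,Z)+[A_1\cdots A_t]\,W\,[B_1\cdots B_t]^T.
\end{aligned}
$$

We use eight products $\bar C_iY\bar D_i^T$. The first four are the block rows of $Y$, each with its diagonal block removed. For the other four, note that each $O_l$ has the form $\sum_{i=1}^4F_iY_{ii}F_i'^T$. It therefore differs from the product $[F_1\cdots F_4]\,Y\,[F_1'\cdots F_4']^T$ only by a function of the off-diagonal blocks, and we use these products. The eight products have two properties.

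First, they determine $Z+\mathcal S(\Xi)$ through a linear map of norm $2^{O(L)}$. Indeed,
$$
O_2-O_1\Lambda=\Lambda W-W\Lambda,\qquad O_3-O_1J=JW-WJ.
$$
The first identity gives the off-diagonal blocks of $W$, and the second gives the differences of its consecutive diagonal blocks. So we know $W-I_t\otimes\mathcal U$, where $\mathcal U$ is the first diagonal block of $W$. From $O_4$ we then obtain $\Xi-U_1$, the residual of every equation of the program, and $Z+U_s$. Propagating the residuals through the program gives $\mathcal S(\Xi)-U_s$, and hence $Z+\mathcal S(\Xi)$. The norm bound holds because the depth is bounded.

Second, suppose $Z+\mathcal S(\Xi)=0$. Run the program on $\Xi$, put $\mathcal U=\operatorname{diag}(U_1,\dots,U_s)$ and $W=W'=I_t\otimes\mathcal U$, and set the off-diagonal blocks of $Y$ to zero. All eight products vanish, and $\|W\|_F\le2^{O(L)}\|\Xi\|_F$.

*Scaling.* Let $\Gamma=\operatorname{diag}(I_{2m},KI_{2tsm})$. Stack the $\bar C_i$ into a matrix $\bar C$, giving the rows of $\bar C_i$ label $i$, and put
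$$
C_0=\begin{pmatrix}(I_m\ \ 0)&0\\ \bar C\,\Gamma&K^{-2}I\end{pmatrix}.
$$
The first $m$ rows have label $0$. Define $D_0$ in the same way. Let $G^\circ$ be the leading block of $G_0$ with the order of $\Gamma$. The blocks $(i,i)$ of $V$, $i\ge1$, are then the eight products for $Y=\Gamma G^\circ\Gamma$, plus a linear function of $G_0$ of norm $2^{O(L)}/K$.

A vector in the row space of $(Z,\Xi)\mapsto Z+\mathcal S(\Xi)$ has the form $v=(y,\mathcal S^Ty)$, so $\|y\|\le\|v\|$. The first property therefore gives (i) with error $2^{O(L)}/K$. The second gives (ii), with the extension $G^\circ=\operatorname{diag}(Z,\Xi,K^{-2}W,K^{-2}W')$ and zeros elsewhere. Choose $K$ to make both errors at most $\eta$.

Finally, $C_0$ and $D_0$ each contain a square block triangular submatrix that uses all rows and has diagonal blocks $I$ and $K^{-2}I$. This proves full row rank and (c). ∎

### S.3. Proof of Proposition 3

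First consider $\mathcal B(\alpha,\beta)\otimes\mathcal B(\alpha',\beta')$, with parameters $(a,k)$ and $(a',k')$. A matrix $T$ in this space is constant on each *cell* $(r,t;r',t')$ of $kk'$ entries. Call a cell *lost* if all its entries are missing. Cells are lost independently, with probabilities between $2^{-\kappa kk'}$ and $2^{-kk'/\kappa}$, and $kk'=h^2M^{\beta+\beta'}$.

*Case 1: $\min(\alpha,\alpha')<\beta+\beta'$.* By symmetry, suppose $\alpha<\beta+\beta'$. Then
$$
1+\log_2a\le2h^2M^\alpha\le kk'/\kappa.
$$
For fixed $r$ and $t'$, the probability that none of the $a$ cells $(r,t;1,t')$ is lost is therefore at least $1/2$. Except with probability $a'2^{-R}$, every $t'$ has such an index $r=r(t')$. The secret of any $T$ is then
$$
\sum_{t'}\sum_tT(r(t'),t;1,t'),
$$
and each summand can be read from an observed entry. We call such a pair of schemes *open*.

*Case 2: $\min(\alpha,\alpha')>\beta+\beta'$.* Now $\log_2\min(a,a')\ge2\kappa kk'\ge\kappa kk'+h^2$. Each cell is therefore lost with probability at least $R/\min(a,a')$. For fixed $(r,r')$, regard the lost cells as the edges of a bipartite graph with $a$ row vertices and $a'$ column vertices.

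If this graph is disconnected, some nonempty set of $xa$ row vertices and $ya'$ column vertices has no edge to its complement. Passing to the complement if necessary, we may assume $x+y\le1$. The number of possible crossing edges is
$$
aa'(x+y-2xy)\ge aa'(x+y)/2.
$$
So a given such set with $f$ vertices has no crossing edge with probability at most $e^{-Rf/2}$. There are at most $(a+a')^f$ sets of that size. Summing over $f$, the graph is disconnected with probability at most $2(a+a')e^{-R/2}$.

Suppose all $R^2$ graphs are connected. In each, take a path from row vertex $1$ to column vertex $1$, and give its cells the values $+1,-1,\dots,+1$. Give all other cells the value zero. For every $(r,r')$, the row sums and the column sums of the cell values are both $(1,0,\dots,0)$. The resulting matrix thus lies in the tensor product, has secret $1$, and is supported on lost cells. We call such a pair *closed*.

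*The schemes (3).* For $i,j\ge1$, the secret of a block is the sum of the secrets of its four sub-blocks. Their parameters are as follows.

| Row half, column half | $\alpha$ | $\alpha'$ | $\beta+\beta'$ | Status |
|---|---|---|---|---|
| first, first | $2i-1$ | $2j+1$ | $2j$ | open if $i\le j$, otherwise closed |
| second, second | $35-2i$ | $37-2j$ | $36-2j$ | open if $i\ge j$, otherwise closed |
| first, second | $2i-1$ | $37-2j$ | $34-2j$ | open |
| second, first | $35-2i$ | $2j+1$ | $2j+2$ | open |

If $i=j$, all four are open, which gives (a). If $i\ne j$, one is closed, and extending its matrix by zeros gives (b).

If $i=0$ and $j\ge1$, the block is a single row. Its first half has $\alpha'>\beta'$, so $\log_2a'\ge\kappa k'+h^2$. Each cell of $k'$ entries is therefore lost with probability at least $R/a'$. Except with probability $Re^{-R}$, every $r'$ has a lost cell. Placing $1$ on one such cell for each $r'$ gives (b). The case $j=0$ is symmetric. Since $a,a'\le R^{M^{35}}$, all the failure probabilities have the stated form. ∎

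### S.4. Proof of Theorem 1

Take $d\ge7/\varepsilon$ and the least power of two $q\ge2$ with $q^{2d}\ge N$. Apply Propositions 1 and 2 with $\eta=2^{-L}/3$. The matrix $V$ has $O(N^{1/2+\varepsilon})$ rows and columns. Let $z$ and $\xi$ be the entries of $Z$ and $\Xi$ in the positions used by $S$.

Choose the least $h\ge2$ for which $R$ exceeds a sufficiently large multiple of $L$. Then $R=L^{O(1)}$. With probability at least $1-2^{-L}$, Proposition 3 holds for the blocks of all entries of $V$ outside $Z$. We work on this event.

*The covariances.* Parametrize each scheme in (3) by its secret, the secret of its second half, and the summands with $t\ge2$ in both halves. This parametrization has a $0/\pm1$ matrix, and each parameter is a sum of entries of the array. The matrix and a left inverse therefore have norm $L^{O(1)}$.

Take the direct sum of these matrices over the rows of $V$, and write it as $[P,P_+]$, where $P$ contains the columns for the secrets. Define $[Q,Q_+]$ in the same way for the columns of $V$. Put
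$$
C=\bigl[\,PC_0,\ \ KP_+,\ \ \operatorname{diag}(\sqrt{\zeta_x})\,\bigr],
$$
and define $D$ similarly. Here $\zeta_x=0$ on rows labeled $0$, and $\zeta_x\in[K^{-4},2K^{-4}]$ on the others. We choose $\zeta_x$ so that the reciprocal of the norm of row $x$ is a dyadic number with $O(L)$ bits.

Normalizing the rows gives correlation matrices with $O(L)$-bit dyadic entries. Their inverses have norm $2^{O(L)}$, by the triangular submatrix argument of Section S.2. Normalization changes neither $Z$ nor the row space or kernel of any observation map, so we ignore it below. The same is true of appending independent rows or columns to make $X$ square.

The leading block of $G$ is $G_0$. Apart from a linear function of $G$ of norm $2^{O(L)}/K$, the matrix $X$ equals
$$
[P,P_+]\begin{pmatrix}C_0G_0D_0^T&KC_0G_{12}\\ KG_{21}D_0^T&K^2G_{22}\end{pmatrix}[Q,Q_+]^T. \tag{4}
$$
Each block of (4) lies in the appropriate tensor product, and its secret is the corresponding entry of $V$. Let $F$ map $G_0$ to the entries of $V$ whose two labels are equal and nonzero. We show that the observed entries outside $Z$ simulate $F$.

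*Condition (i).* The matrix $FF^T$ is a principal submatrix of $D_0D_0^T\otimes C_0C_0^T$. Hence $v=F^Ty$ satisfies $\|y\|\le2^{O(L)}\|v\|$. By Proposition 3(a), each coordinate of $F(G_0)$ is a sum of entries of (4) at observed positions. Using the entries of $X$ instead changes the functional $v$ by at most $2^{O(L)}\|v\|/K$.

*Condition (ii).* Let $G_0^*\in\ker F$ and $V^*=C_0G_0^*D_0^T$. Build a matrix $T$ block by block. On blocks with different labels, use $V^*_{xy}$ times the matrix of Proposition 3(b). On blocks with equal nonzero labels use zero, and on blocks with both labels zero use $V^*_{xy}$. Every block has secret $V^*_{xy}$, and $T$ vanishes at all observed positions outside $Z$. Consequently
$$
T=[P,P_+]\begin{pmatrix}V^*&\Theta_{12}\\ \Theta_{21}&\Theta_{22}\end{pmatrix}[Q,Q_+]^T,\qquad\|\Theta_{ij}\|_F\le2^{O(L)}\|G_0^*\|_F.
$$
With $\dagger$ denoting the pseudoinverse, extend $G_0^*$ by
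$$
G_{12}=K^{-1}C_0^\dagger\Theta_{12},\qquad G_{21}=K^{-1}\Theta_{21}(D_0^\dagger)^T,\qquad G_{22}=K^{-2}\Theta_{22},
$$
and by zeros elsewhere. Then $X=T$ exactly, and the added part has norm at most $2^{O(L)}\|G_0^*\|_F/K$.

Choose $K$ to make both errors at most $\eta$, and compose with Proposition 2. A vector $(z,\xi)$ with $z+S\xi=0$ extends by zeros to a solution of $Z+\mathcal S(\Xi)=0$. Later extensions leave $Z$ unchanged, so observing entries of $Z$ outside $z$ does not affect (ii). The factors $C,D$ have $O(n)$ columns, and forming them and their products takes time $n^3L^{O(1)}$. ∎

*Two remarks used below.* The extension in (ii) leaves $z$ unchanged. A kernel vector whose $z$-part is supported on missing positions therefore extends to the kernel of the *entire* observation map, including the observed entries of $z$.

Also, we can generate $X=CGD^T$ ourselves in time $n^3L^{O(1)}$. Its entries are standard normal, so working with $L^{O(1)}$ extra bits reproduces the rounded data except with probability $2^{-L}$. Rounding cannot increase the information in the data, and we suppress it.

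### S.5. Proof of Theorem 2

*(b) implies (a).* The coefficients in (1) have norm $2^{O(L)}$. Apply (b) at precision $O(L)$, take the median of $O(L)$ runs and truncate at $2^{O(L)}$. If the data are too large for this precision, output zero. When the Bayes risk is at most $\rho$, this gives an estimate with mean squared error at most $2\rho$. Its sign is wrong with probability at most
$$
\Pr(|X_{11}|\le0.2)+2\rho/0.2^2<1/4.
$$

*(a) implies (b) and the last assertion.* Both problems ask for $t=u^TH^{-1}b$ with $H$ admissible. For (b), take $H=\Omega_{oo}$ and $N=n^2$. Decreasing them if necessary, assume that $\gamma$ and $\sqrt\rho$ are powers of $1/2$. For a trial value $\theta$ and a power of two $\sigma\ge2^{-O(L)}$, put
$$
S=\begin{pmatrix}K^2H&Kb/\sigma\\ Ku^T&\theta/\sigma\end{pmatrix},\qquad\tau=\frac{\theta-t}{\sigma}.
$$
Choose $K$ so that $\|H^{-T}u\|/K\le\sqrt\rho/8$ and $\|H^{-1}b\|/(K\sigma)\le1$. The matrix $S$ is admissible of size $O(N)$. Apply Theorem 1 with error and failure probability $\eta\le\min(\rho,\gamma)/16$. Partition $z$, $\xi$ and $y=z+S\xi$ as $S$ is partitioned, and permute $X$ so that $X_{11}=z_2$.

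Suppose $|\tau|\le\sqrt\rho/2$. We have
$$
y_2-K^{-1}u^TH^{-1}y_1=z_2+\tau\xi_2-K^{-1}u^TH^{-1}z_1.
$$
By (i), on the event of Theorem 1 the conditional standard deviation of $z_2$ is at most $|\tau|+\sqrt\rho/8+2\eta\le3\sqrt\rho/4$. The Bayes risk is thus at most $9\rho/16+\eta\le\rho$. The weak predictor succeeds with probability at least $1/2+\gamma$.

Suppose instead that $|\tau|\ge4/\gamma$. The vector
$$
z_1=0,\qquad z_2=1,\qquad\xi_1=\frac{H^{-1}b}{K\sigma\tau},\qquad\xi_2=-\frac1\tau
$$
satisfies $z+S\xi=0$ and has squared norm at most $1+2\tau^{-2}$. By (ii) and (2), the squared multiple correlation $r^2$ of $z_2$ with all the observed entries is at most $2\tau^{-2}+\eta^2\le\gamma^2/4$. For jointly normal variables, the arcsine formula shows that no guess of the sign succeeds with probability above $(1+r)/2$. Allowing for the exceptional patterns, the success probability is at most $1/2+\gamma/2$.

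Since we generate $X$ ourselves, we can check each guess. *Accept* $\theta$ if the success rate in $O(\log L)$ independent runs is at least $1/2+3\gamma/4$. By Hoeffding's inequality, with probability at least $2/3$ all of $O(L)$ such tests accept in the first case and reject in the second.

Now suppose $t$ is known to lie in an interval whose length $w$ is a power of two. Put $\sigma=\gamma w/16$, and test the $O(1)$ points of a grid of spacing $\sigma\sqrt\rho$ on the interval. At least one point has $|\tau|\le\sqrt\rho/2$ and is accepted. Every accepted point satisfies $|\theta-t|<4\sigma/\gamma=w/4$. We can therefore halve the interval.

Initially $|t|\le2^{O(L)}$, so $O(L)$ rounds suffice. Every run uses a matrix of order $N^{1/2+\varepsilon}L^{O(1)}$ and precision $O(L)$. As $c\ge3$ and $\varepsilon$ is arbitrary, the running times follow. ∎

### S.6. Proof of Theorem 3

An algorithm for the arbitrary design gives one for the random design by the rounding, median and truncation argument of Section S.5. For the converse, it suffices to compute $H^{-1}b$ for admissible $H$, since (1) then follows from two matrix products.

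Apply Theorem 1 to $S=KH^T$ with $\eta=K^{-2}$. Suppose $z_i$ is missing, and put $w=S^{-1}e_i$ and $y=S^{-T}w$. Then $\|w\|\le2^L/K$ and $\|y\|\le2^{2L}/K^2$. In the coordinates $(z,\xi)$,
$$
(e_i,0)=(e_i,-w)+(y,w)-(y,0).
$$
The first vector on the right lies in the kernel of $(z,\xi)\mapsto z+S\xi$, and the second lies in its row space. Let $\Pi'$ be the projection on the row space of the entire observation map. Conditions (i) and (ii) give
$$
\|\Pi'(e_i,0)-(0,w)\|\le3\eta+\|y\|.
$$
Moreover, $w^T\xi=(H^{-1}\xi)_i/K$.

Run the imputation algorithm at a precision for which $\mathcal E\le K^{-4}$. On the event of Theorem 1, $K\hat z_i$ estimates $(H^{-1}\xi)_i$, whenever $z_i$ is missing, with root mean squared error $O(2^{2L}/K)$.

Repeat this $O(L)$ times with the same $\xi$, drawing the pattern and the other entries of $G$ afresh. Each run has the distribution required by the random design. By Markov's inequality and a union bound, with probability at least $0.9$ every $z_i$ is missing in some run and all the estimates have error $2^{O(L)}/K$. We thus obtain $H^{-1}\xi$ to this accuracy.

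Finally, choose a power of two $\lambda\ge2^{-O(L)}$ with $\lambda\|b\|\le0.01$. The laws of $\xi$ and $\xi+\lambda b$ are within $0.01$ in total variation. The same procedure therefore gives $H^{-1}(\xi+\lambda b)$ with probability at least $0.89$. Subtracting and dividing by $\lambda$ gives $H^{-1}b$ with error $2^{O(L)}/K$, with probability above $2/3$. A large enough $K$ completes the proof. ∎

### S.7. Proof of Theorem 4

Put $\eta=1/(100N)$, and apply Theorem 1 to $S=KH$ with $K\ge2^L/\eta$ and with error at most $\eta$. Let $e=O(n^{2-\delta})$ be the assumed bound on $\mathcal E$. Put
$$
\nu=\lceil10^4(e+1)/\pi\rceil,\qquad\mu=\pi\nu.
$$
Run the algorithm once. Let $\hat z$ and $\bar z$ be its imputation and the Bayes imputation of the missing entries of $z$. By Markov's inequality, $\|\hat z-\bar z\|\le0.1\sqrt\mu$ with probability at least $0.99$. We work on the event of Theorem 1.

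Suppose $\|H^{-1}\|\le2^L$. Apply (ii) and (2) to the vector $(e_i,-S^{-1}e_i)$. Given the pattern, this shows that $\operatorname{Var}(\bar z_i)\le2\eta^2$ for every missing $z_i$. Hence $\mathrm E\|\bar z\|^2\le1$, and $\|\bar z\|\le10\le0.1\sqrt\mu$ with probability at least $0.99$.

Suppose instead that $\dim\ker H\ge\nu$. Let $\Phi$ be the orthogonal projection on a $\nu$-dimensional subspace of $\ker H^T$. Each $(\Phi e_i,0)$ lies in the row space of $(z,\xi)\mapsto z+S\xi$. Given the pattern, (i) and (2) therefore yield
$$
\operatorname{Var}(\bar z_i)\ge\Phi_{ii}-3\eta.
$$
The sum of $\Phi_{ii}$ over the missing $z_i$ has mean $\mu$ and variance at most $\mu$. It is thus at least $0.9\mu$ with probability at least $0.99$. For such a pattern, $\bar z$ is normal with covariance at most $I$ and trace $T\ge0.8\mu$. Its squared norm has mean $T$ and variance at most $2T$, so $\|\bar z\|\ge0.6\sqrt\mu$ with probability at least $0.99$.

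Comparing $\|\hat z\|$ with $\sqrt\mu/3$ therefore distinguishes the two cases with probability above $0.9$. Since $n\le N^{1/2+\varepsilon}L^{O(1)}$ and $\varepsilon$ is arbitrary, $\nu$ and the running time have the stated bounds. If $\delta=2$, then $\nu$ is a constant, and we apply the test to the direct sum of $\nu$ copies of $H$. ∎

## References

Allen, G. I. and Tibshirani, R. (2010). Transposable regularized covariance models with an application to missing data imputation. *Ann. Appl. Stat.* **4** 764–790.

Bafna, M. and Vyas, N. (2021). Optimal fine-grained hardness of approximation of linear equations. arXiv:2106.13210.

Ball, M., Rosen, A., Sabin, M. and Vasudevan, P. N. (2017). Average-case fine-grained hardness. In *Proc. 49th ACM Symposium on Theory of Computing*.

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* **32** 331–332.

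Benaloh, J. and Leichter, J. (1990). Generalized secret sharing and monotone functions. In *Advances in Cryptology, CRYPTO '88* 27–35.

Bonilla, E. V., Chai, K. M. A. and Williams, C. K. I. (2008). Multi-task Gaussian process prediction. In *Advances in Neural Information Processing Systems* **20**.

Gelfand, I. M. and Ponomarev, V. A. (1969). Remarks on the classification of a pair of commuting linear transformations in a finite-dimensional space. *Funct. Anal. Appl.* **3** 325–326.

Kelner, J. A. (2026). Solving linear systems in $\widetilde O(mn\log\frac{\kappa}{\epsilon})$ bit operations. arXiv:2609.38101.

Kyng, R. and Zhang, P. (2017). Hardness results for structured linear systems. In *Proc. 58th IEEE Symposium on Foundations of Computer Science*.

Lin, J. A., Ament, S., Balandat, M., Eriksson, D., Hernández-Lobato, J. M. and Bakshy, E. (2025). Scalable Gaussian processes with latent Kronecker structure. In *International Conference on Machine Learning*. arXiv:2506.06895.

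Lu, H., Andrews, J. L. and Browne, R. P. (2026). An efficient EM algorithm for both element-wise and structural missingness in matrix-variate normal mixture models. arXiv:2609.00616.

Ozarow, L. H. and Wyner, A. D. (1984). Wire-tap channel II. *AT&T Bell Lab. Tech. J.* **63** 2135–2157.

Strassen, V. (1987). Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.* **375/376** 406–443.

Waksman, A. (1968). A permutation network. *J. ACM* **15** 159–163.
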